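# Randomization Gives a Subexponential Stability Guarantee in School Choice with Feature-based Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study school choice in which each student's preference is a random linear combination of her utilities for several features. For $n$ students and $m\le n$ colleges, Zhang and Yokoo approximate the highest probability of stability (ProS) within $(1/n)^n$, under the weakest of their three notions of incentive compatibility. We give a randomized algorithm that satisfies the strongest notion and whose expected ProS is within $(nm)^{-O(n^{3/4})}$ of the optimum on every instance. It does not run in polynomial time. For $m=n$, unit capacities and no ties, a polynomial-time sampling algorithm achieves $(4n)^{-n/2}$ in expectation under the weakest notion. We also prove two limits under that notion, for $m=n$ and an unrestricted number of features: deterministic algorithms cannot exceed $1/(n-3)!$, and randomized ones cannot exceed $2^{-\Omega(\sqrt{n\log n})}$.

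## 1 Introduction

A centralized school choice system asks students for their preferences and aims to return a stable matching without rewarding misreports. Students, however, often apply before they know how much each attribute of a college will matter to them. Zhang and Yokoo [2026] model this by giving each student known utilities for several features and random weights on those features. A matching is then stable only with some probability.

Their main theorem gives the approximation ratio $(1/n)^n$ for a deferred acceptance algorithm called HERF. This algorithm is IC-C, meaning that no misreport yields a college that is better with certainty. They also bound the ratio of deterministic IC-C algorithms by $\phi^{n/3}$, where $\phi=(\sqrt5-1)/2$, and show that their stronger notions IC-R and IC-A permit no positive deterministic ratio.

We improve both sides. Our main result (Theorem 3) is a randomized IC-A algorithm with ratio $(nm)^{-O(n^{3/4})}$, for arbitrary capacities, features and weight distributions. With other parameters it has ratio $\Omega(1/n^2)$ for any fixed number of colleges. Randomization is necessary for this: for $5\le m\le n$, the best deterministic IC-C ratio is $(\Theta(1)/m)^n$ when the number of features is unrestricted. Table 1 summarizes the balanced case.

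The main guarantee is on the overall probability that the output is stable. A single run may be poor and may leave many students unmatched. Theorem 1 shows that, for $m=n$, no IC-C algorithm can guarantee a ratio above $1/(n-3)!$ on more than half of its runs.

**Table 1.** Ratios for $m=n$ and unit capacities. The upper bounds let the number of features grow with $n$.

| Algorithms | Achievable | Upper bound |
|---|---|---|
| Deterministic, IC-C | $n^{-n}$ (Zhang and Yokoo) | $1/(n-3)!$, previously $\phi^{n/3}$ |
| Randomized, IC-C, with probability $2/3$ | $1/(3\cdot n!)$ | $1/(n-3)!$ |
| Randomized, IC-C, in expectation, polynomial time | $(4n)^{-n/2}$ without ties | as below |
| Randomized, in expectation | $n^{-O(n^{3/4})}$ with IC-A | $2^{-\Omega(\sqrt{n\log n})}$ even with IC-C |

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 proves the upper bounds. Sections 5 and 6 define and analyze the algorithms. Section 7 treats two special regimes, and Section 8 lists open problems.

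## 2 Related Work

Aziz et al. [2020] introduced stable matching with uncertain linear preferences and proved that maximizing the probability of stability is NP-hard in several models. The model, the incentive notions and the previous best bounds used here are due to Zhang and Yokoo [2026]. Our Theorem 1 uses their idea of comparing two reports of one student.

Our main algorithm is *impartial* in the sense of Holzman and Moulin [2013], and it combines four known tools:

- agreement among computations that each omit one agent [Goldberg and Hartline, 2003];
- correlated sampling [Kleinberg and Tardos, 2002];
- the exponential mechanism [McSherry and Talwar, 2007];
- random sampling of constraints [Clarkson, 1995].

Nissim et al. [2012] obtain exact truthfulness from the exponential mechanism differently, by mixing it with a mechanism that punishes misreports.

Lemma 4 uses the stable improvement cycles of Erdil and Ergin [2008]. It is related to the simply exponential bounds on the number of stable matchings [Karlin et al., 2018; Palmer and Pálvölgyi, 2021; Kawarabayashi et al., 2026], and we claim no improvement on that count.

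### 2.1 Relationship to the Statements of Zhang and Yokoo

Their Theorem 5 states the ratio $(1/n)^n$ without a condition on $m$. Its proof gives $(1/m)^n$, which implies the stated ratio when $m\le n$. Example 1 shows that some condition on $m$ is needed.

Their Proposition 2 states that an IC-A algorithm must be constant. The argument shows only that a student cannot change her own assignment. Her assignment may still depend on the other reports, and our main algorithm uses this freedom.

## 3 The Model

There is a set $N$ of $n\ge2$ students and a set $M$ of $m$ colleges. College $c$ has a positive capacity and a strict order $\succ_c$ on $N$. Student $s$ reports utilities $u_s^f:M\to[0,1]$ for the features $f\in F$, and a distribution $\mu_s$ of a weight vector $w_s$ in the simplex. She values $c$ at $\sum_f w_s^fu_s^f(c)$ and prefers every college to being unmatched ($\mathsf{null}$). Weights of different students are independent.

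Any distribution over strict rankings can be expressed with one feature per ranking and unit weight vectors. An instance has *no ties* if every student's preference is strict with probability one.

Let $\Pi$ be the set of matchings, so $|\Pi|\le(m+1)^n$. A college is *closed* to $s$ in $\pi$ if it is full and ranks all its students above $s$. Otherwise it is *open* to $s$. Let $R_s(\pi)$ be the set of colleges closed to $s$. Let $D_s(c)$ be the random set of colleges that $s$ strictly prefers to $c$. Put
$$\psi_s(c,R)=\Pr[D_s(c)\subseteq R],\qquad p_s(\pi)=\psi_s(\pi(s),R_s(\pi)).$$
A matching is (weakly) stable when $D_s(\pi(s))\subseteq R_s(\pi)$ for all $s$. Hence
$$\mathsf{ProS}(\pi)=\prod_{s\in N}p_s(\pi).$$
Some matching is stable in every realization, so $\mathsf{OPT}:=\max_\pi\mathsf{ProS}(\pi)\ge(m+1)^{-n}$.

A randomized algorithm uses a seed that is independent of the reports and of the true weights. Its expected ProS is therefore the probability that its output is stable.

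**Definition 1.** An algorithm is *$\alpha$-optimal* if its expected ProS is at least $\alpha\cdot\mathsf{OPT}$ on every instance.

**Definition 2.** Suppose a student receives $c$ when truthful and $c'$ after a misreport. A deterministic algorithm is *IC-C*, *IC-R* or *IC-A* if her true probability of strictly preferring $c'$ to $c$ is always less than $1$, at most $1/2$, or equal to $0$, respectively. For a randomized algorithm, we require this for each instance and misreport, for almost every seed.

We use three classical facts about student-proposing deferred acceptance (DA) with strict, possibly incomplete lists [Roth and Sotomayor, 1990].

- DA returns the student-optimal stable matching, whatever the order of proposals.
- No student can obtain a college that she ranks higher by submitting another list.
- Split each college into unit *seats* with the college's order, and let students rank seats by college and then by index. Stable matchings of the two markets correspond one to one.

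## 4 Impossibilities

Both upper bounds use a market in which one student's departure makes almost everyone's assignment uncertain.

A *cascade* has *pool* colleges $b_1,\dots,b_\kappa$, whose capacities are at most $q$ and sum to $t$, and a college $a$ of capacity one. Its students are $v,z_1,\dots,z_t$. Each is a *resident* of one of these colleges, called her *home*, and each college has as many residents as seats. The home of $v$ is $b_1$ and the home of $z_t$ is $a$. An instance containing a cascade may have further students and colleges.

- Each cascade college ranks its residents first, then the other $z_j$ by increasing index, then $v$ if she is not a resident, and then everyone else.
- Student $z_j$ ranks the pool colleges other than her home first, in uniformly random order. Her home comes next, followed by all remaining colleges.

These preferences need only $\kappa$ features with uniform weights. Give a non-home college $b_i$ utility $1$ in feature $i$ and $1/2$ in the others. Give the home constant utility $1/4$, and the remaining colleges distinct smaller constants. Define
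$$r_j=\max\left\{1,\left\lceil\frac{t-j+1}{q}\right\rceil-1\right\},\qquad B(t,q)=\prod_{j=1}^t\frac1{r_j}.$$

**Lemma 1.** *If all residents are at home, then $p_{z_j}(\pi)=1$ for all $j$. If $\pi(v)\ne b_1$ and $\mathsf{ProS}(\pi)>0$, then $z_1,\dots,z_t$ fill the pool and $\mathsf{ProS}(\pi)\le B(t,q)$.*

*Proof.* In the first case, each pool college is closed to all non-residents, which proves the claim.

In the second case, note that a home is always open to its residents. So $z_1,\dots,z_{t-1}$ are in the pool. If $z_t$ were outside the pool, the remaining pool seat would be empty or held by a non-resident ranked below her, and she would block with certainty. Hence the $z_j$ fill the pool.

The college $b=\pi(z_t)$ is open to every $z_j$. So a student $z_i$ can be at home only if her home is $b$. For $i\ge j$, the college $\pi(z_i)$ is therefore open to $z_j$: either it is $b$, or $z_i$ is a non-resident there and is not ranked above $z_j$.

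These $t-j+1$ students occupy at least $\lceil(t-j+1)/q\rceil$ colleges. Thus, whenever $r_j\ge2$, at least $r_j$ non-home pool colleges are open to $z_j$. She orders them uniformly and prefers them to her home, so $p_{z_j}(\pi)\le1/r_j$. ∎

**Theorem 1.** *Let $n\ge m\ge5$ and $B=B\big(n-2,\lceil\frac{n-2}{m-2}\rceil\big)$. For every IC-C algorithm there is an instance with $m-2$ features and uniform weights on which, with probability at least $1/2$, the output has $\mathsf{ProS}\le B\cdot\mathsf{OPT}$. In particular, no deterministic IC-C algorithm is $\alpha$-optimal with $\alpha>B$. For $m=n$, the capacities are one and $B=1/(n-3)!$.*

*Proof.* Take a cascade with $\kappa=m-2$, $t=n-2$ and $q=\lceil t/\kappa\rceil$. Add a college $d$ of capacity one that ranks $v$ first, and a student who certainly ranks $d$ first. Consider two certain rankings for $v$:
$$\text{(I)}\ \ a\succ d\succ\cdots,\qquad\qquad\text{(II)}\ \ a\succ b_1\succ\cdots.$$

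Under (I), let $\mathsf{ProS}(\pi)>0$. Since $d$ is open to $v$, we have $\pi(v)\in\{a,d\}$. By Lemma 1, no $z_j$ is at $a$. So $a$ is open to $v$, and $\pi(v)=a$.

Under (II), sending all residents home and the added student to $d$ gives $\mathsf{ProS}=1$. By Lemma 1, every matching with $\pi(v)=a$ has $\mathsf{ProS}\le B$.

By IC-C, for almost every seed, if $v$ receives $a$ under (I) then she receives $a$ under (II). So either the output under (I) has ProS zero, or the output under (II) has ProS at most $B$. One of these events has probability at least $1/2$. ∎

Since $r_j\ge(t-j+1)/(2q)$ and $q\le2t/\kappa$, we have $B\le(2q)^t/t!\le(4e/(m-2))^{n-2}$. Together with HERF's ratio $m^{-n}$, this shows that the best deterministic ratio is $(\Theta(1)/m)^n$. Also, at least $t/3-2$ of the $r_j$ exceed one, so $B=2^{-\Omega(n)}$ already for $m=5$.

For randomized algorithms we use communication complexity. In *number-on-the-forehead disjointness*, there are $k$ players and sets $A_1,\dots,A_k$ in a universe of size $U$. Player $j$ sees every set except $A_j$. Sherstov [2014] proved that deciding whether $\bigcap_jA_j=\emptyset$, with shared randomness and error at most $1/3$, requires broadcasting $\Omega(\sqrt U/(k2^k))$ bits.

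**Theorem 2.** *Every randomized IC-C algorithm has ratio at most $2^{-\Omega(\sqrt{n\log n})}$ on instances with $m=n$, unit capacities and $2^{O(\sqrt{n\log n})}$ features.*

*Proof.* Let $n$ be large and $k=\lfloor\sqrt{n\log_2n}/3\rfloor$. Given nonempty sets $A_1,\dots,A_k\subseteq\{0,1\}^{4k}$, take a cascade with $q=1$ and $t=n-10k-1$. Add the following $10k$ students and $10k$ colleges.

- For $i\le4k$, add students $y_i^+,y_i^-$ and colleges $e_i^0,e_i^1$. These colleges rank $y_i^+$ first, then all the students $s_j,s_j'$ defined next, then $y_i^-$, then $v$.
- For $j\le k$, add students $s_j,s_j'$ and colleges $o_j^0,o_j^1$. These colleges have the order $s_j'\succ s_j\succ v\succ\cdots$.

The students' rankings begin as follows and are completed arbitrarily.

- $v$ lists all added colleges, then $b_1$.
- $y_i^+$ lists $e_i^0,e_i^1$ in uniformly random order, and $y_i^-$ lists $e_i^0\succ e_i^1$.
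- $s_j'$ draws a uniform bit $x$ and lists $e_j^x\succ o_j^x\succ o_j^{1-x}$.
- $s_j$ draws a uniform $\tau\in A_j$ and lists $e_1^{\tau_1}\succ\dots\succ e_{4k}^{\tau_{4k}}\succ o_j^0\succ o_j^1$.

All these preferences can be expressed with $2^{4k}$ features.

Call $\pi$ *good* if $\pi(v)=b_1$ and $\mathsf{ProS}(\pi)>0$. In a good matching all added colleges are closed to $v$. So $s_j,s_j'$ fill $o_j^0,o_j^1$, and consequently $y_i^+,y_i^-$ fill $e_i^0,e_i^1$. Define $\sigma$ by $\pi(y_i^+)=e_i^{\sigma_i}$. The college $e_i^x$ is closed to $s_j$ and $s_j'$ exactly when $x=\sigma_i$. Positivity of $p_{s_j}$ and $p_{s_j'}$ therefore gives
$$\sigma\in\bigcap_jA_j,\qquad\pi(s_j')=o_j^{\sigma_j},\qquad\pi(s_j)=o_j^{1-\sigma_j}.\tag{1}$$

Conversely, each $\sigma\in\bigcap_jA_j$ defines such a matching with all residents at home. Its ProS is $2^{-5k}\prod_j|A_j|^{-1}\ge2^{-5k-4k^2}$. By Lemma 1, a matching that is not good has ProS at most $1/(t-1)!\le2^{-6k-4k^2}$. So if the sets intersect, an $\alpha$-optimal algorithm returns a good matching with probability at least $\rho=\alpha-2^{-k}$. We may assume $\rho>0$.

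Now let the players share the seed. Player $j$ runs the algorithm for every possible nonempty $A_j$, using the sets she sees. All these types of $s_j$ certainly prefer $o_j^0$ to $o_j^1$. By IC-C, almost surely at most one of these two colleges is ever assigned to $s_j$ in these runs. The player announces $1-x$ if $o_j^x$ occurs. If neither occurs, or if she sees an empty set, she announces $0$.

Suppose the sets intersect. By (1), with probability at least $\rho$ the announced bits are the first $k$ bits of a common element. The players restrict all sets to strings with these bits, rotate the coordinates by $k$, and repeat with a fresh seed. Four rounds produce a common element with probability at least $\rho^4$. Two more bits verify it, since players 1 and 2 together see every set.

Repeating this $\lceil2/\rho^4\rceil$ times decides disjointness with error below $1/3$, using $O(k/\rho^4)$ bits. Sherstov's bound with $U=2^{4k}$ gives $k/\rho^4=\Omega(2^k/k)$. Hence $\alpha=O(\sqrt k\,2^{-k/4})$. ∎

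## 5 Methods

Our main algorithm computes each student's assignment without her report, and tries to make these computations agree. A few *leaders* receive blindly guessed assignments, so their reports can be used freely. Their preferences indicate which colleges must be closed to the other students. What remains unknown about each other student is described by a short hint.

The parameters are integers $\ell,h\ge0$ and reals $\Lambda\ge1$, $\beta>0$. A *hint* is a pair $(c,Z)$ with $c\in M\cup\{\mathsf{null}\}$, $Z\subseteq M$ and $|Z|\le h$. A matching $\pi$ *fits* this hint for $s$ if $\pi(s)=c$ and $Z\subseteq R_s(\pi)$. Let $H$ be the number of hints.

**Guess and Agree (GA).**

1. Choose uniformly a triple $(K,L,\gamma)$, where $K\subseteq L\subseteq N$, $|L|\le\ell$, and $\gamma$ is a matching of the students in $L$. Members of $L$ are *leaders* and are assigned by $\gamma$. The other students are *followers*.

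2. Independently sample weights from the reported distributions. Using only the samples of $K$, put
$$Q_s=\{c:\ c\in D_j(\gamma(j))\text{ and }j\succ_cs\text{ for some }j\in K\}.$$
Let $\Pi'$ consist of the matchings that extend $\gamma$ and satisfy $Q_s\subseteq R_s(\pi)$ for every follower $s$.

3. For $\pi\in\Pi'$ and a follower $s$, let $g_s(\pi)$ be the maximum of $\psi_s(c,Q_s\cup Z)$ over the hints $(c,Z)$ that $\pi$ fits for $s$. Put $\tilde p_s=\min\{p_s,\Lambda g_s\}$. For a leader, put $\tilde p_s=p_s$.

4. Let $J$ be a set of at most two followers, and let $\eta$ specify a hint for each member of $J$. Let $\Pi'(\eta)$ consist of the matchings in $\Pi'$ that fit these hints. Let $P_{J,\eta}$ be the distribution on $\Pi'(\eta)$ proportional to $V_J=\prod_{s\notin J}\tilde p_s^{\,\beta}$. It is zero outside $\Pi'(\eta)$, and identically zero if $V_J$ vanishes on $\Pi'(\eta)$. Put
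$$\nu_J(\pi)=\Lambda^{\beta(|J|-2)}\max_\eta P_{J,\eta}(\pi)\in[0,1].$$

5. Draw independent uniform points $(\pi_1,\xi_1),(\pi_2,\xi_2),\dots$ from $\Pi\times[0,1]$. For a follower $s$, let $i(s)$ be the first index $i$ with $\xi_i<\max_{J\ni s}\nu_J(\pi_i)$. She is *served* if this index exists and $\xi_{i(s)}<\nu_{\{s\}}(\pi_{i(s)})$. A served follower receives $\pi_{i(s)}(s)$. Other followers are unmatched.

**Lemma 2.** *If $J\subseteq J'$, then $\nu_J\le\nu_{J'}$. Moreover, GA always outputs a matching.*

*Proof.* For a follower $s$, monotonicity of $\psi_s$ gives $g_s\le p_s$ on $\Pi'$. Hence $g_s\le\tilde p_s\le\Lambda g_s$.

It suffices to treat $J'=J\cup\{s\}$ with $s\notin J$. Suppose $P_{J,\eta}(\pi)>0$. Extend $\eta$ to $\eta'$ by a hint attaining $g_s(\pi)$. Every $\pi'\in\Pi'(\eta')$ fits that hint, so
$$\tilde p_s(\pi')\ge g_s(\pi')\ge g_s(\pi)\ge\tilde p_s(\pi)/\Lambda.$$
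Restricting the denominator below to $\Pi'(\eta')$ gives
$$P_{J,\eta}(\pi)=\frac{\tilde p_s(\pi)^\beta\,V_{J'}(\pi)}{\sum_{\pi'\in\Pi'(\eta)}\tilde p_s(\pi')^\beta\,V_{J'}(\pi')}\le\Lambda^\beta P_{J',\eta'}(\pi).$$
This proves the first claim.

Suppose $s$ and $s'$ are both served. Then $\xi_{i(s)}<\nu_{\{s\}}(\pi_{i(s)})\le\nu_{\{s,s'\}}(\pi_{i(s)})$, so $i(s')\le i(s)$. By symmetry the indices are equal. Thus all served followers follow one matching in $\Pi'$, and that matching extends $\gamma$. ∎

Our second algorithm needs only one sample from each $\mu_s$ and otherwise runs in polynomial time.

**Thinned Deferred Acceptance (TDA).**

1. Sample each student's weights and break any ties by index. Cap capacities at $n$ and split colleges into seats.
2. With probability $1/2$ (the *plain branch*), make every student admissible at every seat. Otherwise (the *thinned branch*), each seat $e$ independently draws a uniform $\rho_e\in[0,1]$ and makes each student admissible independently with probability $\rho_e$.
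3. Run DA on the admissible pairs.

## 6 Properties of Methods

### 6.1 Probability of Stability

We first bound the cost of reaching agreement. Write $W=\prod_{s\in N}\tilde p_s$, so that $W\le\mathsf{ProS}$ on $\Pi'$.

**Lemma 3.** *Conditional on Steps 1 and 2, for any $\pi^*\in\Pi'$ the expected ProS of GA is at least*
$$\frac{W(\pi^*)}{n^2H^2\Lambda^{2\beta}(m+1)^{n/\beta}}.$$

*Proof.* Assume $W(\pi^*)>0$ and put $\nu^*=\max_J\nu_J$. There are at most $n^2$ sets $J$, each with at most $H^2$ choices of $\eta$. Hence $\sum_\pi\nu^*(\pi)\le n^2H^2$.

Let $i$ be the first index with $\xi_i<\nu^*(\pi_i)$. This point is uniform in the region under $\nu^*$. So the event that $\pi_i=\pi$ and $\xi_i<\nu_\emptyset(\pi)$ has probability at least $\nu_\emptyset(\pi)/(n^2H^2)$. On this event, Lemma 2 shows that every follower has $i(s)=i$ and is served, so the output is $\pi$. The expected ProS is therefore at least
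$$\frac1{n^2H^2\Lambda^{2\beta}}\cdot\frac{\sum_{\Pi'}W^{\beta+1}}{\sum_{\Pi'}W^\beta}.$$
By Hölder's inequality, $\sum W^\beta\le(\sum W^{\beta+1})^{\beta/(\beta+1)}|\Pi'|^{1/(\beta+1)}$. So the last fraction is at least $W(\pi^*)|\Pi'|^{-1/(\beta+1)}\ge W(\pi^*)(m+1)^{-n/\beta}$. ∎

**Theorem 3.** *For arbitrary capacities, features and weight distributions:*

*(a) With $\ell=9\lceil n^{3/4}\rceil$, $h=\lceil\sqrt n\rceil$, $\Lambda=2(n+1)^h$ and $\beta=n^{1/4}$, GA is $(nm)^{-O(n^{3/4})}$-optimal.*

*(b) With $\ell=0$, $h=m$, $\Lambda=1$ and $\beta=n\log_2(m+1)$, GA is $\big(2n^2(m+1)^24^m\big)^{-1}$-optimal.*

*Proof.* In (b) we have $\Pi'=\Pi$, $W=\mathsf{ProS}$ and $H=(m+1)2^m$, so Lemma 3 applies directly.

For (a), fix an optimal $\pi^*$. Write $R_s^*=R_s(\pi^*)$, $p_s^*=p_s(\pi^*)>0$ and $k=\lceil n^{3/4}\rceil$. We show that Steps 1 and 2 give $\pi^*\in\Pi'$ and $W(\pi^*)=\mathsf{OPT}$ with probability $(nm)^{-O(k)}$.

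*Choosing $K$.* Let the sets $\hat D_s$, $s\in N$, be independent, each distributed as $D_s(\pi^*(s))$ conditioned on being contained in $R_s^*$. For a set $K$ of $k$ students and $s\notin K$, define $Q_s$ as in Step 2 from the sets $\hat D_j$, $j\in K$. A college closed to $j$ is closed to everyone it ranks below $j$, so $Q_s\subseteq R_s^*$. Put
$$\varepsilon_s=\mathbb E\big[\,|\hat D_s\setminus Q_s|\ \big|\ (\hat D_j)_{j\in K}\big].$$

Take $K$ uniformly at random, and $s$ uniformly outside $K$. A college $c$ lies in $\hat D_s\setminus Q_s$ exactly when $s$ is its favorite among the students $j\in K\cup\{s\}$ with $c\in\hat D_j$. Given $K\cup\{s\}$ and all the sets $\hat D_j$, this has probability at most $1/(k+1)$. Only colleges that are full in $\pi^*$ can occur, and there are at most $n$ of them. Using also $\mathsf{OPT}\ge(m+1)^{-n}$, we get
$$\mathbb E\sum_{s\notin K}\varepsilon_s\le\frac{n^2}k,\qquad\mathbb E\sum_{j\in K}\ln\frac1{p_j^*}\le k\ln(m+1).$$
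Divide each quantity by its bound and add. By averaging, some fixed $K$ satisfies
$$\mathbb E\sum_{s\notin K}\varepsilon_s\le\frac{2n^2}k,\qquad\prod_{j\in K}p_j^*\ge(m+1)^{-2k}.$$

*Choosing $L$.* With probability at least $(m+1)^{-2k}$, the algorithm's samples satisfy $D_j(\pi^*(j))\subseteq R_j^*$ for all $j\in K$. Given this event, these sets are distributed as the $\hat D_j$. By Markov's inequality, $\sum_{s\notin K}\varepsilon_s\le4n^2/k$ then holds with probability at least $1/2$.

In that case at most $8n^2/(kh)\le8k$ students have $\varepsilon_s>h/2$. Let $L$ consist of these students and $K$, so $|L|\le\ell$. The triple in Step 1 is independent of the samples. It equals $(K,L,\pi^*|_L)$ with probability at least $(2n(m+1)+1)^{-\ell}$. All these events together have probability $(nm)^{-O(k)}$, and they imply $\pi^*\in\Pi'$.

*Short hints suffice.* Each follower $s$ now has $\varepsilon_s\le h/2$. So $|\hat D_s\setminus Q_s|\le h$ with probability at least $1/2$ over $\hat D_s$. The set $R_s^*$ has at most $(n+1)^h$ subsets of size at most $h$. One of them, $Z$, therefore equals $\hat D_s\setminus Q_s$ with probability at least $1/\Lambda$. Thus
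$$g_s(\pi^*)\ge\psi_s(\pi^*(s),Q_s\cup Z)\ge p_s^*/\Lambda.$$
It follows that $\tilde p_s(\pi^*)=p_s^*$ for all $s$, so $W(\pi^*)=\mathsf{OPT}$.

Finally, $H\le(m+1)^{h+1}$, and both $\beta h$ and $n/\beta$ are $O(n^{3/4})$. The denominator in Lemma 3 is therefore $(nm)^{O(n^{3/4})}$. ∎

For TDA, the key fact is that thinning can select any stable matching.

**Lemma 4.** *Let $C_n=\binom{2n}n\,n^n/n!\le(4e)^n$. If $\pi$ is stable for the strict rankings of Step 1, the thinned branch outputs $\pi$ with probability at least $1/C_n$.*

*Proof.* View $\pi$ as a stable matching of seats. For an occupied seat $e$, consider its highest-ranked admissible student among those who prefer $e$ to their assignment. If she exists and holds a seat $e'$, draw an arc $e\to e'$.

Suppose every holder is admissible at her own seat and the arcs form no cycle. We claim that DA returns $\pi$. The matching $\pi$ is stable in the thinned market, so the DA outcome $\pi'$ is weakly better for every student. Let $S$ be the set of students who strictly improve.

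For $s\in S$, the seat $\pi'(s)$ is occupied in $\pi$, necessarily by another member of $S$. Counting gives $\pi'(S)=\pi(S)$. For $e=\pi'(s)$, the student defining the arc from $e$ exists, because $s$ is a candidate. She belongs to $S$, since otherwise she would block $\pi'$ with $e$. Every seat of $\pi(S)$ thus has an arc into $\pi(S)$. As there is no cycle, $S$ is empty.

Now reveal the random choices of the occupied seats one at a time. For an unrevealed seat $e$, let $Y_e$ consist of $e$ and the seats from which revealed arcs lead to $e$. These sets are disjoint, because out-degrees are at most one. When $r$ seats remain, choose one with $y=|Y_e|\le n/r$.

Require its holder to be admissible there, and the holders of the other $y-1$ seats of $Y_e$ to be inadmissible there. Then any arc from $e$ leaves $Y_e$ and creates no cycle. The conditional probability of this requirement is
$$\int_0^1\rho(1-\rho)^{y-1}\,d\rho=\frac1{y(y+1)}\ge\frac{r^2}{n(n+r)}.$$
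There are at most $n$ occupied seats, so all requirements hold with probability at least $\prod_{r=1}^n\frac{r^2}{n(n+r)}=1/C_n$. ∎

Let $T\le(m+1)^n$ be the number of matchings with positive ProS. For $m=n$ and unit capacities, these matchings are perfect, so $T\le n!$.

**Proposition 1.** *The plain branch has expected ProS at least $1/T$. For every $\delta\in(0,1)$, its output has $\mathsf{ProS}\ge\delta/T$ with probability at least $1-\delta$.*

*Proof.* Let $P(\pi)$ be the probability of output $\pi$. The output is stable for the sampled weights, so $P(\pi)\le\mathsf{ProS}(\pi)$. The expected ProS is thus at least $\sum_\pi P(\pi)^2\ge1/T$. The matchings with $\mathsf{ProS}<\delta/T$ have total probability at most $\delta$. ∎

For $m=n$, unit capacities and $\delta=1/3$, this matches Theorem 1 within a factor $3n^3$.

**Theorem 4.** *On instances with no ties, TDA is $(4e(m+1))^{-n/2}$-optimal. If also $m=n$ and capacities are one, it is $(4n)^{-n/2}$-optimal.*

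*Proof.* Since there are no ties, an optimal matching is stable for the sampled rankings with probability $\mathsf{OPT}$. By Lemma 4, the thinned branch has expected ProS at least $\mathsf{OPT}^2/C_n$. With Proposition 1, TDA has expected ProS at least
$$\frac12\left(\frac1T+\frac{\mathsf{OPT}^2}{C_n}\right)\ge\frac{\mathsf{OPT}}{\sqrt{C_nT}}.$$
Now use $C_nT\le(4e(m+1))^n$ in general, and $C_n\,n!\le(4n)^n$ in the balanced case. ∎

### 6.2 Incentive Compatibility

**Theorem 5.** *GA is IC-A. TDA and its plain branch are IC-C.*

*Proof.* Fix the seed of GA. The set of leaders and their assignments depend on no report. The sets $Q_s$ and $\Pi'$ depend only on leaders' reports. Each $\nu_J$ depends only on reports from outside $J$. A follower $s$ is assigned using only the functions $\nu_J$ with $s\in J$. So no student can change her own assignment.

In either branch of TDA, a student's report affects neither admissibility nor the other students' rankings. By strategyproofness of DA, a misreport cannot give her a seat that is higher in her truthful sampled ranking. Almost surely, this ranking respects every comparison that holds with probability one. So she cannot obtain a certainly better college. ∎

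## 7 Additional Issues

### 7.1 Restriction to Two Features

The deterministic barrier persists with two features, up to a logarithmic factor per student.

**Theorem 6.** *Theorem 1 holds with $|F|=2$ and uniform weights if $B$ is replaced by $(e(\ln m+2))^{n-2}B$. For $m=n$, this bound is $n^{-(1-o(1))n}$.*

*Proof.* For each $z_j$ and each non-home pool college, draw an independent uniform $\theta\in[0,1]$. Give the college utilities $(2+2\theta-\theta^2)/3$ and $(2-\theta^2)/3$. When the first weight is $w$, its value is $(2+w^2-(w-\theta)^2)/3\ge1/3$. So $z_j$ prefers these colleges to her home and orders them by distance from $w$.

Only the last sentence of the proof of Lemma 1 used the uniform ordering. It remains to bound $\prod_jp_{z_j}$ over the assignments of the $z_j$ to the pool in which at least $r_j$ non-home pool colleges are open to $z_j$ whenever $r_j\ge2$. There are at most $\kappa^t$ such assignments, and this family does not depend on the $\theta$'s.

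Fix such an assignment and let $d=\lceil\ln\kappa\rceil$. Suppose $r_j\ge2$ and exactly $r\ge r_j$ non-home pool colleges are open to $z_j$. If she is at home, then $p_{z_j}=0$. Otherwise, $\mathbb E[p_{z_j}^d]$ is the probability that $d$ independent uniform points all have her college's $\theta$ as the nearest of the $r$ values. This forces $d+1$ specified points to be consecutive among $d+r$. Hence
$$\mathbb E[p_{z_j}^d]\le\frac{(d+1)!\,r!}{(d+r)!}\le\left(\frac{d+1}{r_j}\right)^d.$$
The final bound is trivial when $r_j=1$.

By independence, the expected sum of $\prod_jp_{z_j}^d$ over these assignments is at most $\kappa^t(d+1)^{td}B^d$. So for some choice of the $\theta$'s, all of them satisfy
$$\prod_jp_{z_j}\le\big(\kappa^{1/d}(d+1)\big)^tB\le(e(\ln m+2))^tB.$$
The proof of Theorem 1 now applies unchanged. ∎

### 7.2 More Colleges than Students

Let $E_s$ be the set of colleges that have rejected $s$. HERF is DA in which $s$ next proposes to a college $c\notin E_s$ maximizing $\psi_s(c,E_s)$.

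**Example 1.** Let $m\ge n$, with unit capacities. Student $s_1$ ranks all colleges uniformly. For $i\ge2$, student $s_i$ ranks $c_{i-1}$ first and the others uniformly. Perturb each distribution slightly so that $c_i$ is the most likely first choice in the uniform part of $s_i$'s ranking. For $i<n$, college $c_i$ ends its order with $s_i\succ s_{i+1}$, and $c_n$ ranks $s_n$ last.

HERF assigns $s_i$ to $c_i$. As the perturbation vanishes, its ProS tends to $m^{-1}(m-1)^{-(n-1)}$. Assigning $s_1$ to $c_n$ and every other $s_i$ to $c_{i-1}$ gives at least $1/m$ in the limit. So HERF's ratio is at most $(m-1)^{-(n-1)}$. This is below $n^{-n}$ already for $n=2$ and $m=6$.

A deterministic modification does better when $m$ is large. Let $\lambda=(2nm)^{-1/2}$. In *HERF with withdrawal*, a student who is about to propose withdraws instead if $\max_{c\notin E_s}\psi_s(c,E_s)<\lambda$. After DA ends, each withdrawn student, in index order, takes a non-full college maximizing $\psi_s(c,E_s)$.

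**Theorem 7.** *For $m\ge2n$, HERF with withdrawal is IC-C and $(2nm)^{-n/2}$-optimal.*

*Proof.* Let $\pi$ be the output. Colleges in $E_s$ stay closed to $s$, so $p_s(\pi)\ge\psi_s(\pi(s),E_s)$. The right side is at least $\lambda$ if $s$ did not withdraw.

Suppose she withdrew. The values $\psi_s(c,E_s)$ for $c\notin E_s$ sum to at least one, and full colleges contribute at most $n\lambda\le1/2$. So $\psi_s(\pi(s),E_s)\ge1/(2m)$.

An optimal $\pi^*$ matches every student. Call $s$ *displaced* if $\pi^*(s)\in E_s$. If $s$ is not displaced and does not block $\pi^*$, then some college used by $\pi^*$ is a best college for her in $M\setminus E_s$. Hence $p_s(\pi^*)\le n\max_{c\notin E_s}\psi_s(c,E_s)$ whenever $s$ is not displaced. We obtain these upper bounds on $p_s(\pi^*)/p_s(\pi)$:

| | Not displaced | Displaced |
|---|---|---|
| Did not withdraw | $n$ | $1/\lambda$ |
| Withdrew | $2mn\lambda=1/\lambda$ | $2m$ |

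In $\pi^*$, displaced students occupy colleges that are full when DA ends. So there are at most as many displaced students as students who did not withdraw. Each student with bound $2m$ can therefore be paired with a distinct student with bound $n$. Since $2mn=\lambda^{-2}$ and $n\le1/\lambda$, the product of the bounds is at most $\lambda^{-n}$.

For IC-C, a student's proposal list depends only on her own report. By strategyproofness of DA, no other list gets her into a college of $E_s$. Withdrawal cannot do so either, because appending a college that still has a free seat to her list would win it in DA. Finally, no college outside $E_s$ is certainly better than $\pi(s)$, since $\psi_s(\pi(s),E_s)>0$. ∎

## 8 Conclusion and Future Work

For $m=n$ and unrestricted features, the best deterministic IC-C ratio lies between $n^{-n}$ and $1/(n-3)!$. The best randomized ratio lies between $n^{-O(n^{3/4})}$ and $2^{-\Omega(\sqrt{n\log n})}$, under each of the three incentive notions.

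Three questions remain open. The first is the correct exponent between $1/2$ and $3/4$, and whether Theorem 2 holds with few features. The second is how far polynomial-time algorithms can go beyond Theorem 4, and whether ties can be allowed there. The third is whether a deterministic IC-C algorithm can reach $1/n!$ in balanced markets.
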